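# Sharp Floors for Upper Confidence Bounds on Prediction Error Computed from Held-Out Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Huo (2026) motivate their Gaussian refit by showing that a confidence bound computed from $m$ held-out squared losses cannot certify an error below order $m^{-1/2}$. We determine how far this lower bound can be raised, for a single split and errors in a kernel ball.

Suppose the bound must be valid under all conditionally symmetric noise, the model used for the refit. Then its floor on Gaussian data is $(1+o(1))\pi^2\sigma^2/(4\log m)$, for every bounded kernel that approximates constants. An explicit bound attains this constant without knowing the noise law.

Suppose instead that the noise is known to be Gaussian with unknown variance, and that the bound ignores the order of the losses. On evenly spread designs in $[0,1]$, the floor is $\exp\{-(1+o(1))\sqrt{(2s-1)\log m}\}$ for Sobolev kernels of order $s>1/2$, and $m^{-(1+o(1))/(2\log\log m)}$ for the radial basis kernel.

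All three floors decay more slowly than every power of $m$. All are attained when the true error is $o(m^{-1/2})$.

*Keywords:* characteristic function; cross-validation; excess risk; moment matching; symmetric noise; upper confidence bound

## 1 Introduction

A regression fit is usually judged by its squared losses on observations withheld from training. Write $\delta_i=f^*(x_i)-\widehat f(x_i)$ for the error of the fit at the $i$th held-out point and $w_i$ for the noise there. The losses are
$$\ell_i=(\delta_i+w_i)^2,\qquad i=1,\dots,m.\tag{1}$$
The task is to turn them into an upper confidence bound $\widehat U$ for the prediction error $\|\delta\|_m^2=m^{-1}\sum_i\delta_i^2$.

Ni and Huo (2026, §4.3) prove a *holdout floor* for this task. A bound that is valid for bounded errors and Gaussian noise of unknown variance exceeds every fixed multiple of $m^{-1/2}$ with probability at least $1-\alpha-o(1)$, however fast the true error vanishes. Their Gaussian refit uses more than the losses. Under their spectral and noise-scale conditions it contracts at the faster rate $m^{-2s/(2s+1)}$.

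They give no bound that attains the floor. The two sides of their comparison also rest on different models. The refit is given a known kernel ball, which could help a held-out bound too. It is also analysed under arbitrary conditionally symmetric noise, which could hurt one. We ask what held-out losses can certify in that same model.

The answer is logarithmic. A loss cannot distinguish an error $c$ from an error $\pm c$ of random sign. A random sign contributes the factor $\cos(ct)$ to the characteristic function, which therefore vanishes at $t=\pi/(2c)$. We show that this zero is essentially the only trace the error must leave. For Gaussian data the zero is invisible once $e^{-\sigma^2t^2/2}$ is below $m^{-1/2}$, that is, once $c^2<\pi^2\sigma^2/(4\log m)$.

**Contributions.**

(i) **The floor under symmetric noise, with its constant.** We express the floor through the characteristic function of the actual noise (Theorem 5). It is $\pi^2\sigma^2/(4\log m)$ for Gaussian noise and $\pi^2\nu/\log^2m$ for Student-$t_\nu$ noise. For $\nu\le2$, attainment is proved for the radial basis kernel on $[0,1]$.

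(ii) **An optimal bound.** A bound built from cosines of the root losses is valid in finite samples and attains these floors with no input about the noise (§3.1).

(iii) **The floor when the noise is known to be Gaussian.** Consider bounds that ignore the order of the losses, as means, standard errors and quantiles do. We find the sharp exponent of their floor for Sobolev and radial basis kernels (Theorem 8). The proof constructs smooth functions whose values have exactly Gaussian moments up to a high order.

The results concern one split, and validity is conditional on the training fold, as in the floor of Ni and Huo. Remark 7 treats unconditional validity. Contribution (iii) assumes an evenly spread design in $[0,1]$. Bounds that are told the noise variance are not covered. The attaining bounds involve nonconvex optimization, and we make no claim about computational cost.

## 2 Setup

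Fix $\alpha\in(0,1)$ and $B>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$ on $\mathcal X$ with $k(x,x)\le\kappa^2$. We condition on the training fold, so the *profile* $\delta$ is deterministic. It ranges over
$$\mathcal D=\{(f(x_i))_{i\le m}:\|f\|_{\mathcal H}\le B\}\subseteq[-B\kappa,B\kappa]^m .$$
A sequence of profiles in $\mathcal D$ is *accurate* if $\|\delta\|_m^2=o(m^{-1/2})$. This includes errors of the kernel ridge order $m^{-2s/(2s+1)}$ with $s>1/2$.

Noise is *conditionally symmetric* if $w_i=\varepsilon_i|w_i|$ for independent fair signs $\varepsilon_i$ that are independent of all the magnitudes. Throughout, $Z$ is standard normal and limits are taken as $m\to\infty$.

**Definition (Held-out bounds).** A held-out bound is a universally measurable function $\widehat U$ of $(\ell_1,\dots,\ell_m)$. It may depend on the design and on $\mathcal D$. It is

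- *symmetric-valid* if $\mathbb P(\widehat U\ge\|\delta\|_m^2)\ge1-\alpha$ for all $\delta\in\mathcal D$ and all conditionally symmetric noise;
- *Gaussian-valid* if the same holds for all $\delta\in\mathcal D$ and all noise $\mathcal N(0,\sigma^2I_m)$ with $\sigma\in[\sigma_0/2,2\sigma_0]$, where $\sigma_0>0$ is fixed;
- *unordered* if it is invariant under permutations of the losses.

**Assumption A (Nearly constant functions).** For every $\eta>0$, some $f\in\mathcal H$ satisfies $1-\eta\le f\le1$ on $\mathcal X$.

This holds if $\mathcal H$ contains the constants, and for every universal kernel on a compact set.

**Assumption B (Actual noise).** The $w_i$ are i.i.d. with an even, absolutely continuous density $p$ that is nonincreasing on $[0,\infty)$. Its characteristic function $\psi$ is positive, and $-\log\psi(t)\sim bt^\beta$ as $t\to\infty$, for some $b,\beta>0$.

Assumption B describes the data on which a bound is evaluated. The bound is not told that it holds.

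**Assumption C (Design and smoothness).** Here $\mathcal X=[0,1]$. The fraction of design points in an interval differs from its length by $O(m^{-1/2})$, uniformly over intervals. Either $\mathcal H$ is the Sobolev space $H^s[0,1]$ with $s>1/2$, up to equivalence of norms, or $k$ is the radial basis kernel $e^{-\gamma(x-x')^2}$.

The Sobolev case covers Matérn kernels and corresponds to eigenvalue decay $j^{-2s}$.

## 3 Two held-out bounds

Each bound is the largest error among the profiles that a test accepts. It is a supremum over a Borel set, and hence universally measurable.

### 3.1 The cosine bound

For a candidate profile $u$, define
$$\Gamma(u)=\max_{a>0}\sum_{i:\,|u_i|\ge a}\cos\frac{\pi\sqrt{\ell_i}}{2u_i},\qquad
\widehat U^{\cos}=\sup\Bigl\{\|u\|_m^2:\ u\in\mathcal D,\ \Gamma(u)\le\sqrt{2m\log(1/\alpha)}\Bigr\}.\tag{2}$$

**Proposition 1.** For every $m$, the bound $\widehat U^{\cos}$ is symmetric-valid.

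*Proof.* At $u=\delta$, the $i$th summand is
$$\cos\Bigl(\frac\pi2+\frac{\pi w_i}{2\delta_i}\Bigr)=-\varepsilon_i\sin\frac{\pi|w_i|}{2\delta_i}.$$
Given the magnitudes, these terms are independent, centred and bounded by one. Order them by decreasing $|\delta_i|$. Then $\Gamma(\delta)$ is at most their largest partial sum. By the maximal inequality of Hoeffding (1963), $\delta$ is accepted with probability at least $1-\alpha$. ∎

### 3.2 The moment bound

Fix an integer $N$ and put $C_1=(B\kappa+4\sigma_0)^2$. Accept a pair $(u,\varsigma)\in\mathcal D\times[\sigma_0/2,2\sigma_0]$ if
$$\Bigl|\frac1m\sum_i\bigl\{\ell_i^{\,j}-\mathbb E(u_i+\varsigma Z)^{2j}\bigr\}\Bigr|\le(C_1N)^j\sqrt{\frac N{\alpha m}},\qquad j=1,\dots,N.\tag{3}$$
Let $\widehat U^{\rm mom}_N$ be the supremum of $\|u\|_m^2$ over accepted pairs, or zero if there are none.

**Proposition 2.** The bound $\widehat U^{\rm mom}_N$ is unordered and Gaussian-valid.

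*Proof.* Condition (3) involves only power sums of the losses. Since $\|Z\|_{L^q}\le\sqrt q$, we have $\mathbb E\ell_i^{2j}\le(C_1N)^{2j}$. By Chebyshev's inequality, the true pair violates each of the $N$ conditions with probability at most $\alpha/N$. ∎

## 4 The floors and their attainment

### 4.1 Symmetric noise

Write $T_cq(x)=\tfrac12\{q(x-c)+q(x+c)\}$. If $q$ is a density, $T_cq$ is the density after adding $\pm c$ with an independent fair sign. Put
$$\Psi(c)=\sum_{k=1,3,5,\dots}\psi\Bigl(\frac{k\pi}{2c}\Bigr)^2,\qquad\Psi(0)=0 .$$
The characteristic function of $T_cq$ vanishes at every frequency in this sum. The next lemma says that these zeros are the only obstruction to approximating $p$ by $T_cq$.

**Lemma 3 (Hiding a sign).** Under Assumption B there are $c_0,C_p>0$ such that, for each $c\in(0,c_0]$, some even probability density $q_c$ satisfies
$$\int\bigl(\sqrt{T_cq_c}-\sqrt p\,\bigr)^2\le C_p\Psi(c).$$
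For $\mathcal N(0,\sigma^2)$ one may take $c_0=\sigma/2$, with right-hand side at most $133\,e^{-\pi^2\sigma^2/(4c^2)}$.

**Proposition 4 (Finite-sample floor).** Let $\|u\|_\infty\le c_0$. Suppose that, at the profile $u$, the bound $\widehat U$ has level $1-\alpha$ for all noise with independent symmetric coordinates. Then under Assumption B, at every profile $\delta\in\mathbb R^m$,
$$\mathbb P\bigl(\widehat U\ge\|u\|_m^2\bigr)\ge1-\alpha-\Bigl(C_p\sum_i\Psi(|u_i|)\Bigr)^{1/2}.$$

**Theorem 5 (Floor under symmetric noise).** Let Assumption B hold, fix $\eta\in(0,1)$, and set
$$c_m=\frac\pi2\Bigl(\frac{2b}{\log m}\Bigr)^{1/\beta}.$$

(i) Under Assumption A, every symmetric-valid bound satisfies, uniformly over all profiles,
$$\mathbb P\bigl(\widehat U\ge(1-\eta)c_m^2\bigr)\ge1-\alpha-o(1).$$

(ii) Suppose that $\mathbb Ew_1^2<\infty$, or that $k$ is the radial basis kernel on $[0,1]$ and $|w_1|$ has a finite moment of some positive order. Then, along accurate profiles,
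$$\mathbb P\bigl(\widehat U^{\cos}\le(1+\eta)c_m^2\bigr)\to1 .$$

The proofs are in Appendices A.2 and A.3. The floor depends on neither the kernel nor the radius $B$. For three of the noise laws simulated by Ni and Huo, it is as follows.

| actual noise | $(b,\beta)$ | floor $c_m^2$ |
|---|---|---|
| $\mathcal N(0,\sigma^2)$ | $(\sigma^2/2,\,2)$ | $\pi^2\sigma^2/(4\log m)$ |
| Student-$t_4$ | $(2,\,1)$ | $4\pi^2/\log^2m$ |
| Cauchy | $(1,\,1)$ | $\pi^2/\log^2m$ |

Taking $u$ constant in Proposition 4 gives an explicit statement.

**Corollary 6.** Let the noise be $\mathcal N(0,\sigma^2I_m)$, let $\epsilon\in(0,1)$, and put $c^2=\pi^2\sigma^2/\{4\log(133m/\epsilon^2)\}$. If $c\le\sigma/2$ and $(c,\dots,c)\in\mathcal D$, then every symmetric-valid bound satisfies $\mathbb P(\widehat U\ge c^2)\ge1-\alpha-\epsilon$.

For example, take a perfect fit and a million held-out points. A 95% bound must exceed $0.099\sigma^2$ with probability at least $0.9$, although $m^{-1/2}=0.001$.

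**Remark 7 (Unconditional validity).** Fix the split and a linear learner, such as kernel ridge regression. Let $h\ne0$ be the vector of held-out values of its fit to one unit training response. Take $f^*=0$, and let the training noise be $\pm M$ at that point and zero elsewhere. The losses then have the same law as at the profile $Mh$.

So a function of the losses that is only unconditionally valid under symmetric noise still meets the hypothesis of Proposition 4 at $u=Mh$. Its floor is at least $(1-o(1))\,c_m^2\|h\|_m^2/\|h\|_\infty^2$.

### 4.2 Gaussian noise of unknown variance

Theorem 5 exploits the freedom to change the shape of the noise. For unordered bounds, removing that freedom does not restore a polynomial rate.

**Theorem 8 (Floor for unordered bounds).** Let Assumption C hold, and let the noise be $\mathcal N(0,\sigma^2I_m)$ with fixed $\sigma\in(\sigma_0/2,2\sigma_0]$. Set
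$$L_m=\sqrt{(2s-1)\log m}\quad\text{(Sobolev)},\qquad L_m=\frac{\log m}{2\log\log m}\quad\text{(radial basis)}.$$
For each $\eta\in(0,1)$, the following hold along accurate profiles.

(i) Every unordered Gaussian-valid bound satisfies $\mathbb P(\widehat U\ge e^{-(1+\eta)L_m})\ge1-\alpha-o(1)$.

(ii) For a suitable deterministic $N=N(m)$, we have $\mathbb P(\widehat U_N^{\rm mom}\le e^{-(1-\eta)L_m})\to1$.

The proof is in Appendices A.4–A.6. The exponents come from the following balance. An error of size $\tau$ whose values have about $2N$ Gaussian moments passes for extra noise once $\tau^{4N}\ll1/m$. Having those moments forces a peak of width about $e^{-2N}$, and nothing narrower is needed.

A Sobolev ball admits such a peak at height $\tau\approx e^{-(2s-1)N}$. Equating the two constraints gives the first exponent. At polynomially small heights, a radial basis ball admits widths down to about $(\log m)^{-2}$, at the endpoints of the interval. This gives $N\approx\log\log m$ and the second exponent.

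**Remark 9 (Order matters).** Part (i) fails without the word "unordered". For every bounded kernel, some Gaussian-valid bound is $O_P(m^{-1/4})$ along accurate profiles (Appendix A.7).

## 5 Related work

**Held-out methods and confidence sets.** The closest result is the holdout floor of Ni and Huo (2026). We borrow its formulation, the observation that squaring erases signs, and the idea of trading error against noise variance. Theorem 5 requires validity for more noise laws than theirs does, but only over a kernel ball. Theorem 8 keeps their noise class and restricts to unordered bounds. Limits on confidence balls with unknown variance appear in Baraud (2004). Inverting a test based on sign symmetry is the principle behind Csáji, Campi and Weyer (2015).

**Variance estimation and moment matching.** Latent variability can mask a change in the noise level (Matias, 2002). For normal means that are merely bounded, Kotekal (2024) shows that the minimax error in the variance has order $\log\log m/\log m$. That model has no smoothness, and Theorem 8 measures how much smoothness helps to certify a small signal.

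Gauss quadrature is a standard device for matching moments in Gaussian mixtures (Wu and Yang, 2020). The added step here is to realize the moments by a smooth function at the least exponential cost. Topological arguments that make moments exact are familiar from spherical designs (Bondarenko, Radchenko and Viazovska, 2013). Lemma 10 adapts the permanent bound of Han and Niles-Weed (2024).

**Decompositions of symmetric laws.** Equal-weight mixtures of two shifts of an unknown symmetric law are not identifiable in general (Hunter, Wang and Hettmansperger, 2007). Logarithmic scales also occur in the stability theory of Cramér's decomposition theorem, where Maloshevskii (1968) showed that Sapogov's estimate cannot be improved. Lemma 3 is a quantitative result of this kind for a two-point component, in Hellinger distance, and it is not restricted to the normal law.

## 6 Discussion

In the model for which the Gaussian refit was designed, held-out losses certify only logarithmically small errors on Gaussian data. The case for using more than the losses is therefore much stronger than an $m^{-1/2}$ floor suggests.

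Two cases remain open. When $\psi$ decays polynomially, as for Laplace noise, we have no sharp floor. We also do not treat several splits of the same data, where the losses from different fits are dependent.

## Appendix A Proofs

Constants $C$ may change from line to line. They may depend on the fixed parameters and on $\eta$, but not on $m$ or $N$. Since $\eta$ is arbitrary, it suffices to prove each claim for small $\eta$ with $O(\eta)$ in place of $\eta$.

### A.1 Tools

**The radial basis space.** Expanding $e^{2\gamma xx'}$ shows that this space consists of the functions $f(x)=e^{-\gamma x^2}\sum_n\alpha_nx^n$ with
$$\|f\|_{\mathcal H}^2=\sum_n\alpha_n^2\,n!/(2\gamma)^n<\infty.\tag{4}$$
By Cauchy–Schwarz, $|f(z)|\le\|f\|_{\mathcal H}e^{2\gamma|z|^2}$ on $\mathbb C$. If $\|f\|_{\mathcal H}\le B$, Cauchy's estimate bounds the $n$th Taylor coefficient of $f$ by $Ce^{-n}$. Hence its Taylor polynomial $P_d$ of degree $d$ satisfies
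$$\sup_{[0,1]}|f-P_d|\le Ce^{-d}.\tag{5}$$
We also use Markov's polynomial inequality: on $[0,1]$, $\|P'\|_\infty\le2d^2\|P\|_\infty$ when $\deg P\le d$.

**Hermite polynomials.** Let $h_j(x)=\mathbb E(x+\mathrm iZ)^j/\sqrt{j!}$. These are orthonormal for the law of $Z$, and
$$xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},\qquad h_j'=\sqrt j\,h_{j-1}.$$
They satisfy $|h_j(x)|\le e^{x^2/4}$ (Indritz, 1961). The definition and $j!\ge(j/e)^j$ also give
$$|h_j(x)|\le\{\sqrt e\,(1+|x|)\}^j.\tag{6}$$

Call $Q$ a *unit polynomial* if $\deg Q<N$ and $\mathbb EQ(Z)^2=1$. For $P=\sum_j\alpha_jx^j$, put $|P|_N=\sum_j|\alpha_j|N^{j/2}$, a submultiplicative norm. For $j\le N$,
$$|h_j|_N=\mathbb E(\sqrt N+Z)^j/\sqrt{j!}\le\{(4N)^j/j!\}^{1/2}\le e^{2N}.$$
Expanding in the $h_j$ shows that every unit polynomial satisfies
$$Q(x)^2\le Ne^{x^2/2},\qquad\mathbb E\,Z^2Q(Z)^2\le4N,\qquad|Q^2|_N\le Ne^{4N}.\tag{7}$$

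**Lemma 10 (Shuffled samples).** Let $P_1,\dots,P_m\ll P_0$ be probability laws, and put
$$t=\frac1m\sum_i\chi^2(P_i\|P_0),\qquad\Delta=\chi^2\Bigl(\frac1m\sum_iP_i\,\Big\|\,P_0\Bigr).$$
Let $\Pi$ be the law of a uniformly permuted draw from $\bigotimes_iP_i$. If $t\le1/2$, then
$$1+\chi^2(\Pi\|P_0^{\otimes m})\le e^{2m\Delta}/(1-t).$$

*Proof.* Let $g_i=dP_i/dP_0$ and $K_{il}=\int g_ig_l\,dP_0$. Expanding the square shows that the left-hand side equals $\operatorname{per}(K)/m!$.

Write $K/m=\mathbf e\mathbf e^\top+SS^\top$, where $\mathbf e=m^{-1/2}(1,\dots,1)^\top$ and $mSS^\top$ is the Gram matrix of the functions $g_i-1$. Then $\|S\|_F^2=t$ and $\|S^\top\mathbf e\|^2=\Delta$. For a unit vector $(a,z)\in\mathbb R\times\mathbb R^m$,
$$\|a\mathbf e+Sz\|^2\le a^2+2|a|\|z\|\sqrt\Delta+t\|z\|^2\le(1+2\Delta)a^2+(\tfrac12+t)\|z\|^2\le1+2\Delta.$$
So the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $K/m$ satisfy $1\le\lambda_1\le1+2\Delta$ and $\sum_{j\ge2}\lambda_j\le t$.

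Let $\zeta$ be a circular complex Gaussian vector with covariance $K$. Wick's formula and the arithmetic–geometric mean inequality give
$$\operatorname{per}K=\mathbb E\prod_i|\zeta_i|^2\le\mathbb E\Bigl(\frac{\|\zeta\|^2}m\Bigr)^m=m!\sum_{k_1+\dots+k_m=m}\prod_j\lambda_j^{k_j}\le\frac{m!\,\lambda_1^m}{\prod_{j\ge2}(1-\lambda_j)}.$$
The denominator is at least $1-t$. ∎

### A.2 Proofs of Lemma 3 and Proposition 4

*Step 1 (a one-sided solution).* Choose $x_0>0$ with $p(2x_0)>0$, and let $c\le x_0$. Define
$$A(x)=2\sum_{j\ge0}(-1)^jp\bigl(x+(2j+1)c\bigr).$$
The series converges absolutely. Telescoping gives $T_cA=p$, and monotonicity of $p$ gives $A\ge0$ on $[0,\infty)$.

Pairing terms, we have $A(x)=-2\int_Jp'(x+y)\,dy$, where $J=\bigcup_{j\ge0}((4j+1)c,(4j+3)c)$. Since $A(x)+A(x+2c)=2p(x+c)$,
$$|A(x)-p(x+c)|=\tfrac12|A(x)-A(x+2c)|\le\|p'-p'(\cdot+2c)\|_{L^1}.$$
The right-hand side tends to zero with $c$, because $p'\in L^1$. So there is $c_0\in(0,x_0]$ such that $A>0$ on $[-x_0,0]$ for all $c\le c_0$.

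*Step 2 (gluing).* Let $\theta$ equal $0$ on $(-\infty,-x_0]$, equal $1$ on $[x_0,\infty)$, and be linear in between. With $\check A(x)=A(-x)$, set
$$q=\theta A+(1-\theta)\check A .$$
This function is even, nonnegative and nonzero. We have $T_c\check A=p$, and
$$(A-\check A)(x\pm c)=\mp2S(x),\qquad S(x)=\sum_{j\in\mathbb Z}(-1)^jp(x+2jc).$$
Hence $T_cq(x)-p(x)=-\{\theta(x+c)-\theta(x-c)\}S(x)$, and so
$$|T_cq-p|\le(c/x_0)\,|S|\,\mathbf 1_{[-2x_0,2x_0]}.$$

*Step 3 (size of the defect).* The function $S$ has period $4c$. Its $k$th Fourier coefficient is $\psi(k\pi/(2c))/(2c)$ for odd $k\in\mathbb Z$, and zero for even $k$. By Parseval's identity, $S^2$ has mean $\Psi(c)/(2c^2)$ over a period. The interval $[-2x_0,2x_0]$ is covered by periods of total length at most $8x_0$. Therefore
$$\int\bigl(\sqrt{T_cq}-\sqrt p\bigr)^2\le\int_{-2x_0}^{2x_0}\frac{(T_cq-p)^2}p\le\frac{4\Psi(c)}{x_0\,p(2x_0)}.$$
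In particular $q$ is integrable. Put $q_c=q/\int q$. Normalizing a vector at most doubles its distance to a unit vector, so the lemma holds with $C_p=16/\{x_0p(2x_0)\}$.

*Step 4 (Gaussian constants).* By scaling, take $\sigma=1$. Let $x_0=1/2$ and $c\le1/2$. For $y\in[0,1/2]$,
$$A(y)\ge2\{p(y+c)-p(y+3c)\}\ge2p(1)(1-e^{-4c^2})\ge c^2.$$
The Fourier series of $S$ gives
$$|A(-y)-A(y)|\le2\|S\|_\infty\le(2.01/c)\,e^{-\pi^2/(8c^2)}\le0.12\,c^2.$$
So $A>0$ on $[-1/2,0]$, and $c_0=1/2$ is admissible. Finally, $C_p=32/p(1)<132.3$ and $\Psi(c)\le1.001\,e^{-\pi^2/(4c^2)}$. This proves Lemma 3.

*Step 5 (transfer).* Take independent $v_i\sim q_{|u_i|}$, with $q_0=p$, and independent fair signs $s_i,s_i'$. Consider the profile $u$ with noise $v_i+s_i\delta_i$, which has independent symmetric coordinates. Its losses have the law of $(s_i'u_i+v_i+s_i\delta_i)^2$. The actual losses have the law of $(w_i+s_i\delta_i)^2$.

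These two laws arise by applying the same Markov kernel to $\bigotimes_iT_{|u_i|}q_{|u_i|}$ and to $p^{\otimes m}$. Squared Hellinger distance is subadditive over products and dominates squared total variation. So the laws are within $(C_p\sum_i\Psi(|u_i|))^{1/2}$ in total variation. Validity at $u$ gives Proposition 4. ∎

### A.3 Proof of Theorem 5

*Part (i).* Take $f$ from Assumption A and put $u_i=(1-\eta)c_mf(x_i)$. Then $u\in\mathcal D$ for large $m$, and $\|u\|_m^2\ge(1-\eta)^4c_m^2$.

Since $2b\{\pi/(2c_m)\}^\beta=\log m$, there is $\zeta>0$ such that, for large $m$,
$$\sup_{c\le(1-\eta)c_m}\Psi(c)\le\sum_{k\ge1}m^{-(1+\zeta)k^\beta}=o(1/m).$$
Proposition 4 gives the claim.

*Part (ii).* Put $r_i=\delta_i+w_i$ and $a=(1+\eta)c_m$. Let $W(z)$ be the average of $\mathbf 1\{|z|\ge a'\}$ over $a'\in[a,(1+\eta)a]$. Then
$$G(u):=\sum_iW(u_i)\cos\frac{\pi r_i}{2u_i}\le\Gamma(u).$$
As a function of $u_i$, the $i$th summand vanishes on $[-a,a]$ and has Lipschitz constant at most $K_i=1/(\eta a)+\pi|r_i|/(2a^2)$.

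By Assumption B, $\psi_*:=\min_{0\le t\le\pi/(2a)}\psi(t)\ge m^{-1/2+\zeta}$ for some $\zeta>0$ and all large $m$. Also $\mathbb E\cos(tr_i)=\cos(t\delta_i)\psi(t)\ge\psi(t)-t^2\delta_i^2/2$. Hence, for every $u\in\mathbb R^m$,
$$\mathbb EG(u)\ge\psi_*\sum_iW(u_i)-\frac{\pi^2m\|\delta\|_m^2}{8a^2}.\tag{8}$$
We claim that, with probability tending to one,
$$G(u)\ge\psi_*\sum_iW(u_i)-m^{1/2+o(1)}\qquad\text{for all }u\in\mathcal D.\tag{9}$$

Suppose first that $\mathbb Ew_1^2<\infty$. Symmetrization with fair signs $s_i$ and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\mathcal D}|G-\mathbb EG|\le4\,\mathbb E\sup_{\mathcal D}\Bigl|\sum_is_iK_iu_i\Bigr|\le4B\kappa\Bigl(\sum_i\mathbb EK_i^2\Bigr)^{1/2}=m^{1/2+o(1)}.$$
Markov's inequality and (8) yield (9).

In the radial basis case, the moment condition gives a fixed $J$ such that $\max_iK_i\le m^J$ with probability tending to one. Truncating Taylor series by (5) and rounding the coefficients gives a sup-norm $m^{-J-1}$-net of $\mathcal D$ with $\exp\{O(\log^2m)\}$ points. By Hoeffding's inequality and a union bound, $|G-\mathbb EG|\le C\sqrt m\log m$ on the net, with probability tending to one. Moving to a nearest net point changes $G$ and $\sum_iW(u_i)$ by at most one. So (8) again yields (9).

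On the event (9), every accepted $u$ has $\sum_iW(u_i)\le m^{1-\zeta+o(1)}$. Since $W(z)=1$ for $|z|\ge(1+\eta)a$,
$$\|u\|_m^2\le(1+\eta)^4c_m^2+B^2\kappa^2m^{-\zeta+o(1)}.$$
The last term is $o(c_m^2)$. ∎

### A.4 Laws with nearly Gaussian moments

Let $N$ be large and put $R=2\sqrt N+1$. Call a linear functional $\Lambda$ on polynomials of degree less than $2N$ *near-Gaussian* if $\Lambda(1)=1$ and, for every unit polynomial $Q$,
$$|\Lambda(Q^2)-1|+|\Lambda(xQ^2)-\mathbb EZQ(Z)^2|\le1/N.$$
A random variable $V$ is near-Gaussian if $P\mapsto\mathbb EP(V)$ is. By (7), a sufficient condition is
$$|\mathbb EV^j-\mathbb EZ^j|\le e^{-5N}N^{j/2}\qquad(j<2N).\tag{10}$$

**Lemma 11.** (a) A near-Gaussian functional is integration against a law with atoms $a_1<\dots<a_N$ in $[-R,R]$ and masses $\omega_j\ge e^{-a_j^2/2}/(2N)$. The atoms and masses depend continuously on the functional.

(b) If $V$ is near-Gaussian, then $\operatorname{ess\,sup}|V|\ge2\sqrt N-C$, and
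$$\mathbb P(|V|\ge a)\le e^{-a^2/2+C\sqrt N}\qquad(0\le a\le R).$$

*Proof.* (a) The form $\Lambda(Q^2)$ is positive definite in degrees below $N$. So $\Lambda$ has an $N$-point Gauss quadrature, exact in degrees below $2N$ (Gautschi, 2004). Its nodes are the eigenvalues of the form $\Lambda(xQ^2)$ relative to $\Lambda(Q^2)$. They are simple, and so vary continuously. By (7), their moduli are at most $(2\sqrt N+1/N)/(1-1/N)\le R$.

Let $Q_j$ be the Lagrange polynomial of the node $a_j$. Then $\omega_j=\Lambda(Q_j^2)$, which is continuous in $\Lambda$. By (7),
$$1=Q_j(a_j)^2\le Ne^{a_j^2/2}\,\mathbb EQ_j(Z)^2\le2Ne^{a_j^2/2}\omega_j .$$

(b) Let $l=\lceil\sqrt N\rceil$ and $Q=l^{-1/2}\sum_{n=N-l}^{N-1}h_n$. The recurrence gives
$$\mathbb EZQ(Z)^2\ge2(1-1/l)\sqrt{N-l}\ge2\sqrt N-C.$$
The first claim follows, because $\operatorname{ess\,sup}V\ge\mathbb EVQ(V)^2/\mathbb EQ(V)^2$.

For the second claim, let $n=\min(\lfloor a^2/4\rfloor,N-1)$. The case $n=0$ is trivial. Write $H_j=\sqrt{j!}\,h_j$, so that $H_{j+1}=xH_j-jH_{j-1}$. For $x\ge2\sqrt n$, induction on $j$ gives
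$$H_{j+1}(x)/H_j(x)\ge\sqrt n+\sqrt{n-j}\qquad(0\le j<n).$$
Multiply these bounds and use $\int_0^1\log(1+\sqrt t)\,dt=\tfrac12$. This gives $H_n(x)\ge(en)^{n/2}$. By Stirling's bound and parity, $h_n(x)^2\ge e^{2n}/(e\sqrt n)$ for $|x|\ge a$. Now apply Markov's inequality to $h_n(V)^2$, noting that $2n\ge a^2/2-C\sqrt N$. ∎

### A.5 Smooth functions with Gaussian moments

Write $\mathsf V(f)$ for the total variation of $f$ on $[0,1]$.

**Lemma 12.** Let $\mathcal H$ be as in Assumption C and fix $\eta>0$. For large $N$ there is $f_N\in\mathcal H$ with $\|f_N\|_\infty\le3\sqrt N$ and $\int_0^1f_N^j=\mathbb EZ^j$ for all $j<2N$, such that:

- in the Sobolev case, $\|f_N\|_{\mathcal H}\le e^{(2s-1)N+C\sqrt N}$ and $\mathsf V(f_N)\le CN^{3/2}$;
- in the radial basis case, $\log\|f_N\|_{\mathcal H}\le e^{(1+2\eta)N}$ and $\mathsf V(f_N)\le e^{CN}$.

*Proof. Step 1 (moments corrected for a bump).* Put $\epsilon=N^{-3}$. Choose a unimodal $\chi\in C_c^\infty(0,1)$ with values in $[0,1]$, equal to one on a set of measure at least $1-\epsilon$, and with $\|\chi^{(r)}\|_\infty\le C_rN^{3r}$ for every $r$. For some probability measure $\mu_0$ on $[0,1]$,
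$$\bar\chi_j:=\int_0^1\chi^j=1-\epsilon+\epsilon\int v^j\,d\mu_0(v)\qquad(j\ge0).$$
A geometric series gives $1/\bar\chi_j=\int v^j\,d\mu(v)$, where
$$\mu=\frac1{1-\epsilon}\sum_{l\ge0}\Bigl(\frac{-\epsilon}{1-\epsilon}\Bigr)^l\mu_0^{(l)}$$
and $\mu_0^{(l)}$ is the law of a product of $l$ independent draws from $\mu_0$. In total variation norm, $\mu$ is within $4\epsilon$ of the point mass at one.

For $y\in Y:=[-e^{-5N},e^{-5N}]^{2N-1}$, with $y_0=0$, define
$$\Lambda_y(x^j)=(\mathbb EZ^j+y_jN^{j/2})/\bar\chi_j,\qquad0\le j<2N.$$
Then $\Lambda_0(P)=\int\mathbb EP(vZ)\,d\mu(v)$ and $|\Lambda_y(P)-\Lambda_0(P)|\le2e^{-5N}|P|_N$.

Every unit polynomial satisfies $\mathbb E(1+|vZ|)Q(vZ)^2\le CN$ for all $v\in[0,1]$. For $v<1/2$ this follows from the first bound in (7). For $v\ge1/2$, the density of $vZ$ is at most twice that of $Z$, and the second bound in (7) applies. So on $Q^2$ and $xQ^2$, the functional $\Lambda_y$ differs from the Gaussian expectation by $O(N^{-2})$. Hence it is near-Gaussian.

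Take its atoms and masses from Lemma 11(a), and set
$$\varphi_y(x)=\sum_{j=1}^Na_j\,\chi\Bigl(\frac{x-z_j}{\omega_j}\Bigr),\qquad z_j=\omega_1+\dots+\omega_{j-1}.$$
The bumps have disjoint supports, so
$$\int_0^1\varphi_y^n=\bar\chi_n\Lambda_y(x^n)=\mathbb EZ^n+y_nN^{n/2}\qquad(n<2N).\tag{11}$$
Every mass satisfies $\omega_j\ge e^{-2N-C\sqrt N}$. The map $y\mapsto\varphi_y$ is continuous in the sup norm.

*Step 2 (Sobolev case).* Take $f_N=\varphi_0$. Then $\mathsf V(f_N)\le2NR$. For $\omega\le1$,
$$\|\chi(\cdot/\omega)\|_{H^s(\mathbb R)}\le\omega^{1/2-s}\|\chi\|_{H^s(\mathbb R)}\le\omega^{1/2-s}N^C.$$
Summing over the bumps gives the norm bound.

*Step 3 (polynomial approximation).* The atoms are in increasing order, so narrow bumps lie near the endpoints. Precisely, Lemma 11 shows that on the $j$th bump
$$\min(x,1-x)\le\sum_{i:\,|a_i|\ge|a_j|}\omega_i\le e^{C\sqrt N}\omega_j.$$
Substitute $x=(1-\cos t)/2$. Then $|dx/dt|=\sqrt{x(1-x)}$, and all higher derivatives are bounded by $1/2$. So on the $j$th bump, the $l$th derivative in $t$ of $(x-z_j)/\omega_j$ is at most $e^{C\sqrt N}\omega_j^{-l/2}$ in modulus.

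By the chain rule, the smooth, even, periodic function $t\mapsto e^{\gamma x^2}\varphi_y(x)$ has $r$th derivative bounded by $e^{rN+C_r\sqrt N}$. Its Fourier partial sum of degree $d=\lceil e^{(1+\eta)N}\rceil$ is a polynomial $P_y(x)$ of degree at most $d$. The error of this sum is at most $2e^{rN+C_r\sqrt N}d^{1-r}$. For a fixed $r$ that is large in terms of $\eta$, this is below $e^{-8N}$.

Thus $g_y=e^{-\gamma x^2}P_y$ is within $e^{-8N}$ of $\varphi_y$ on $[0,1]$, and it depends continuously on $y$.

*Step 4 (exact moments).* Define
$$F_j(y)=N^{-j/2}\int_0^1(\varphi_y^j-g_y^j),\qquad1\le j<2N.$$
Both functions are bounded by $3\sqrt N$, so $|F_j(y)|\le2N\,9^Ne^{-8N}\le e^{-5N}$. Hence $F$ maps $Y$ continuously into itself, and by Brouwer's theorem it has a fixed point $y$. By (11), $f_N=g_y$ has the required moments.

Markov's polynomial inequality gives $\mathsf V(f_N)\le e^{CN}$. It also bounds the $n$th coefficient of $P_y$ by $(2d^2)^n\|P_y\|_\infty/n!$. By (4), $\log\|f_N\|_{\mathcal H}\le Cd\log d\le e^{(1+2\eta)N}$. ∎

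### A.6 Proof of Theorem 8

*Part (i), Step 1 (the alternative).* In the Sobolev case, take
$$N=\Bigl\lceil\frac{1+\eta}2\sqrt{\frac{\log m}{2s-1}}\Bigr\rceil,\qquad\tau=e^{-(1+\eta)(2s-1)N}.$$
In the radial basis case, take
$$N=\lfloor(1-3\eta)\log\log m\rfloor,\qquad\tau^2=m^{-(1+\eta)/(2N)}.$$
Put $\rho=\tau^2/\sigma^2$. In both cases $\tau^2=e^{-(1+O(\eta))L_m}$. By Lemma 12, for every fixed $C$,
$$\tau\|f_N\|_{\mathcal H}\to0,\qquad\rho N\{1+\mathsf V(f_N)^2\}\to0,\qquad m(CN\rho)^{2N}\to0.\tag{12}$$
Let $v_i=f_N(x_i)$. For large $m$, the profile $u=\tau v$ with noise variance $\sigma^2-\tau^2$ belongs to the class over which $\widehat U$ is valid.

*Step 2 (the alternative resembles pure noise).* Apply Lemma 10 with $P_0=\mathcal N(0,\sigma^2)$ and $P_i=\mathcal N(\tau v_i,\sigma^2-\tau^2)$. The function $h_j(\cdot/\sigma)$ has mean $\rho^{j/2}h_j(v_i)$ under $P_i$. By Parseval's identity,
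$$t=\frac1m\sum_i\sum_{j\ge1}\rho^jh_j(v_i)^2,\qquad\Delta=\sum_{j\ge1}\rho^j\Bigl(\frac1m\sum_ih_j(v_i)\Bigr)^2.$$
By (6), $h_j(v_i)^2\le(CN)^j$, so $t\to0$.

For $1\le j<2N$ we have $\int_0^1h_j(f_N)=0$. Integration by parts and Assumption C then give
$$\Bigl|\frac1m\sum_ih_j(v_i)\Bigr|\le Cm^{-1/2}\,\mathsf V(h_j\circ f_N)\le m^{-1/2}(CN)^{j/2}\,\mathsf V(f_N).\tag{13}$$
Splitting the sum for $\Delta$ at $j=2N$ and using (12),
$$m\Delta\le C\rho N\,\mathsf V(f_N)^2+2m(CN\rho)^{2N}\to0.$$
So the law of an unordered bound under the alternative is within $o(1)$, in total variation, of its law under pure noise $P_0^{\otimes m}$. The case $j=2$ of (13) also gives $\|u\|_m^2=(1+o(1))\tau^2$.

*Step 3 (so does the truth).* Flipping the signs of residuals leaves the losses unchanged. We may therefore apply Lemma 10 to $P_i=\frac12\mathcal N(\delta_i,\sigma^2)+\frac12\mathcal N(-\delta_i,\sigma^2)$. Here $K_{il}=\cosh(\delta_i\delta_l/\sigma^2)\le1+C\delta_i^2\delta_l^2$. Thus $t\le C\|\delta\|_m^2\to0$ and $m\Delta\le Cm\|\delta\|_m^4\to0$.

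The laws of $\widehat U$ under the truth and under the alternative are therefore within $o(1)$ of each other. Validity at the alternative proves (i).

*Part (ii), Step 1 (accepted profiles have Gaussian moments).* Take
$$N=\Bigl\lceil\frac12\sqrt{\frac{\log m}{2s-1}}\Bigr\rceil\quad\text{(Sobolev)},\qquad N=\lceil(1+4\eta)\log\log m\rceil\quad\text{(radial basis)}.$$
By Chebyshev's inequality, with probability at least $1-1/N$, each $m^{-1}\sum_i\ell_i^j$ with $j\le N$ is within $(C_1N)^jN/\sqrt m$ of its mean. We work on this event.

The quantity $\mathbb E(\delta_i+\sigma Z)^{2j}$ is a polynomial in $\delta_i^2$ with nonnegative coefficients, and $|\delta_i|\le B\kappa$. So it differs from $\mathbb E(\sigma Z)^{2j}$ by at most $C\delta_i^2(C_1N)^j$.

Let $(u,\varsigma)$ be accepted. Let $U$ be a uniformly chosen entry of $u$ multiplied by a fair sign, independent of $Z$. By (3),
$$|\mathbb E(U+\varsigma Z)^j-\mathbb E(\sigma Z)^j|\le C^NN^{j/2}m^{-1/2}\qquad(j\le2N).$$
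Add $\mathrm i\varsigma Z'$ to both variables, where $Z'$ is an independent standard normal, and expand by the binomial theorem. Note that $\mathbb E(Z+\mathrm iZ')^l=0$ for $l\ge1$. With $v=\sigma^2-\varsigma^2$, we obtain for even $j\le2N$
$$|\mathbb EU^j-v^{j/2}\,\mathbb EZ^j|\le C_2^NN^{j/2}m^{-1/2}.\tag{14}$$
The odd moments of $U$ vanish.

Put $v_*=e^5C_2\,m^{-1/(2N)}$, which tends to zero. If $v\le v_*$, then (14) with $j=2$ gives $\|u\|_m^2\le2v_*\le e^{-(1-O(\eta))L_m}$, as required.

Otherwise $U/\sqrt v$ satisfies (10). Put $M=\|u\|_\infty$. Lemma 11(b) gives $M\ge\sqrt v\,(2\sqrt N-C)$, and then
$$\frac1m\#\{i:|u_i|\ge(1-\eta)M\}\le e^{-2(1-\eta)^2N+C\sqrt N}\le e^{-2(1-2\eta)N}.\tag{15}$$

*Step 2 (smooth functions have wide peaks).* Let $f$ realize $u$ with $\|f\|_{\mathcal H}\le B$, and put $M_*=\|f\|_\infty\ge M$. By (15) and Assumption C, any interval on which $|f|\ge(1-\eta)M_*$ has length at most $2e^{-2(1-2\eta)N}$.

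In the Sobolev case, put $g=s-\frac12$ and fix $0<\vartheta<\min(1,g)$. Sobolev embedding and interpolation between Hölder–Zygmund norms give
$$|f(x)-f(x')|\le C\,\|f\|_\infty^{1-\vartheta/g}\,\|f\|_{\mathcal H}^{\vartheta/g}\,|x-x'|^\vartheta.$$
So there is such an interval of length at least $M_*^{1/g}/C$, next to a maximizer of $|f|$. Therefore
$$\|u\|_m^2\le M_*^2\le Ce^{-2(2s-1)(1-2\eta)N}\le e^{-(1-O(\eta))L_m}.$$

In the radial basis case, suppose $M_*\ge1/m$. Apply (5) with $d=\lceil2\log m\rceil$, and then Markov's polynomial inequality. For large $m$,
$$|f(x)-f(x')|\le\tfrac12\eta M_*+4d^2M_*|x-x'|.$$
So there is such an interval of length at least $1/(C\log^2m)$. This contradicts the bound on its length, since $(1-2\eta)(1+4\eta)>1$ for small $\eta$. Hence $\|u\|_m^2\le M_*^2\le m^{-2}$. ∎

### A.7 Proof of Remark 9

Impose (3) with $N=2$ and with $\alpha/2$ in place of $\alpha$. Require also that
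$$\Bigl|\sum_i(u_i^2-\|u\|_m^2)(\ell_i-u_i^2)\Bigr|\le C\sqrt{m/\alpha}.$$
At $u=\delta$ this sum has mean zero and variance $O(m)$. So for large $C$, the largest accepted $\|u\|_m^2$ is a Gaussian-valid bound.

Along accurate profiles, symmetrization and contraction as in Appendix A.3 give
$$\sup_{u\in\mathcal D}\Bigl|\sum_i(u_i^2-\|u\|_m^2)(\ell_i-\sigma^2)\Bigr|=O_P(\sqrt m).$$
Uniformly over accepted pairs, the added condition therefore forces $\mathbb EU^4=(\mathbb EU^2)^2+O_P(m^{-1/2})$, with $U$ as in Appendix A.6. The derivation of (14) with $N=2$ gives $\mathbb EU^4=3(\mathbb EU^2)^2+O_P(m^{-1/2})$. Subtracting, we obtain $\|u\|_m^4=O_P(m^{-1/2})$. ∎
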